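\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\K}{\mathbf{K}}
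\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\bDel}{\bm{\Delta}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Glin}{G_{\mathrm{lin}}}
\newcommand{\Gridge}{G_{\mathrm{ridge}}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{When Do Nonlinear Random Features Beat Linear Ones?\\
The Exact Phase Boundary under Spiked Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when a random feature model (RFM) with nonlinear
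activations can predict better than every RFM with linear activations. The
inputs have a spiked covariance, the sample size, width and dimension are
proportional, and the activations and the ridge penalty are optimized on both
sides. The data may be non-Gaussian along the spikes, the label need not be a
single-index function, and every neuron may have its own activation. The answer
is one closed-form inequality, which compares a nonlinear input--label
correlation with quantities computed from the linear problem. If it fails, no
choice of activations helps. If it holds, a mixture of linear neurons and pure
Hermite neurons wins by a constant margin. When all neurons share one
activation and the model is wide enough, the boundary is obtained by changing a
geometric mean into an arithmetic mean. For spikes of size $O(\sqrt n)$ in
dimension $n$ we also compute the smallest attainable error at every width, and
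show that polynomials of degree two attain it. Two consequences are that a
recently proposed phase boundary carries no asymptotic transition, and that
increasing the alignment between spike and label can destroy the nonlinear
advantage.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A random feature model (RFM)~\cite{rr} passes its input through a frozen random
layer and fits a linear readout. For isotropic inputs, with sample size $m$,
width $k$ and dimension $n$ of the same order, the nonlinear part of the
activation behaves like independent noise~\cite{mm,hulu}. Demir and
Do\u{g}an~\cite{dd} asked whether a spike in the input covariance can make the
nonlinearity useful. They tuned a polynomial activation and a linear activation
numerically. The two errors were nearly equal at weak input--label correlation
and separated at strong correlation, which they interpreted as a phase
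transition.

This paper proves that such a transition exists and locates it, constants
included.
\begin{quote}
\emph{Some choice of activations beats the best linear RFM if and only if}
\[
\kappa>\pi_0\sqrt{(b+g)(\kappa+g)}.
\]
\end{quote}
Here $\kappa$ measures the correlation between the label and the nonlinear part
of a random neuron. The numbers $b$, $g$ and $\pi_0$ depend only on the linear
problem. All four are defined in Section~\ref{sec:prelim}.

\paragraph{The design problem}
Let $\F=[\f_1,\dots,\f_k]^T$ be the random first layer. Neuron $i$ has
activation $\sigma_i$, and we center its output:
$\varphi_i(\x)=\sigma_i(\f_i^T\x)-\E_\x\sigma_i(\f_i^T\x)$. Given independent
samples $(\x_a,y_a)_{a\le m}$, the readout is
\begin{equation}
\hat\w=\operatorname*{argmin}_{\w\in\R^k}\ \frac1m\sum_{a=1}^m
\big(y_a-\w^T\bphi(\x_a)\big)^2+\lambda\|\w\|^2 .
\label{eq:ridge}
\end{equation}
The generalization error, averaged over the training set, is
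\[
\G=\E[\cR(\hat\w)\mid\F],\qquad \cR(\w)=\E_{(\x,y)}\big(y-\w^T\bphi(\x)\big)^2 .
\]
We call $(\sigma_1,\dots,\sigma_k,\lambda)$ a \emph{design}. It may be chosen
with full knowledge of the data distribution, but before $\F$ and the samples
are drawn. The usual RFM is a design with one \emph{shared} activation. Biases,
neuron-dependent scales and neuron-dependent penalties give other designs. We
ask for the best one.

\paragraph{What was open}
For a spike of size $\theta\asymp n^\beta$ with $\beta<1/2$, the theorems
of~\cite{dd} replace an activation by a noisy polynomial. They give a
sufficient condition for that polynomial to be linear, namely
$\eta=O(n^{-1/2})$, where $\eta$ is the largest correlation between a
preactivation and the teacher's index. The edge of this condition is proposed
there as the phase boundary, but no nonlinear gain is proved beyond it. It was
not known where a gain begins, whether its onset is sharp, or which activation
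is best.

\paragraph{The mechanism}
Linear and nonlinear signals compete for the same $k$ neurons. After a common
normalization, one more linear neuron lowers the error by $(b+g)\pi_0^2$, and
one optimally penalized nonlinear neuron lowers it by $\kappa^2/(\kappa+g)$.
The boundary is the point where these values are equal. The main step is to
show that no design does better than this exchange. We split each neuron into a
linear fraction and a nonlinear fraction, and prove that it contributes no more
than the two fractions would separately.

\paragraph{Contributions}
\begin{enumerate}
\item \textbf{An exact phase boundary.} Theorem~\ref{thm:main} gives a
necessary and sufficient condition for a nonlinear advantage. Its converse
covers all designs at once, including discontinuous and dimension-dependent
activations.
\item \textbf{The boundary for a shared activation.} Theorem~\ref{thm:shared}
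gives a second closed-form condition, which is exact above an explicit width.
\item \textbf{The best RFM.} For $\theta=O(\sqrt n)$ and arbitrary labels,
Theorem~\ref{thm:opt} gives the smallest error at every width, with and without
sharing.
\item \textbf{A corrected phase diagram.} In the model of~\cite{dd} there is no
asymptotic nonlinear gain for $0<\beta<1/2$, at any alignment. For a ReLU
teacher the transition occurs when typical correlations are of order
$n^{-1/4}$. For some teachers the phase changes three times as the alignment
grows (Section~\ref{sec:plane}).
\end{enumerate}

\section{Related Work}

\paragraph{Asymptotics for a given activation}
The isotropic RFM is solved in the proportional regime~\cite{mm,hulu} and in
polynomial regimes~\cite{hlm}. Anisotropic covariates with a bounded spectrum
are treated in~\cite{mp}. Defilippis, Loureiro and Misiakiewicz~\cite{dlm}
prove a dimension-free formula under a Hanson--Wright assumption on the kernel
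eigenfunctions, which they note fails in many nonlinear settings. For a shared
activation, our Proposition~\ref{prop:risk} has the form of their formula. We
use it as a tool and prove it in the generality we need, by the leave-one-out
method of~\cite{bz,llc}.

\paragraph{Structured covariates}
Ghorbani et al.~\cite{gmmm} showed that strong input directions help kernels
and RFMs learn higher degrees. The exponent $1-1/j$, at which a spike makes
degree $j$ learnable by kernel ridge regression, is due to Ba et
al.~\cite{ba}. More recent work studies quadratic equivalents of the feature
kernel~\cite{cranston}, power-law inputs~\cite{rizzi}, and failures of Gaussian
equivalence~\cite{wen}. These papers analyze a given activation or kernel. The
threshold found here appears only after optimizing over activations at finite
$k/n$.

\paragraph{Optimizing the activation}
Wang and Bento~\cite{wb} and Demir and Do\u{g}an~\cite{dd0} optimize the
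activation for isotropic data, where its nonlinear part acts as a regularizer.
Adlam, Levinson and Pennington~\cite{alp} studied mixtures of nonlinearities
and observed that a mixture can outperform every single one. The comparison of
tuned linear and tuned polynomial activations on spiked data comes from the
experiments of~\cite{dd}. To our knowledge, neither the optimum nor the
boundary has been derived before.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notations}
Bold letters are vectors and matrices. The symbol $\|\cdot\|$ is the Euclidean,
operator or $L^2$ norm, and $Z\sim\Normal(0,1)$. We write $h_l$ for the
\emph{orthonormal} Hermite polynomials, and
\[
\mu_{l,i}=\E[\sigma_i(Z)h_l(Z)],\qquad D_i=\sum_{l\ge2}\mu_{l,i}^2,\qquad
\av{p}=\frac1n\sum_{i=1}^kp_i,\qquad \bar t=1-t .
\]
Products and quotients inside $\av{\cdot}$ are entrywise. Limits are taken as
$n\to\infty$, and $\op(1)$ denotes a term tending to zero in probability.

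\paragraph{Suppositions}
Fix an integer $j\ge2$.
\begin{enumerate}[label=S.\arabic*]
\item In some orthonormal basis,
$\x=(\sqrt{1+\theta_1}\,s_1,\dots,\sqrt{1+\theta_R}\,s_R,\z)$, where
$\z\sim\Normal(0,\I_d)$, $d=n-R$, is independent of $\s$. The law of
$\s\in\R^R$ is fixed, with mean zero, identity covariance and all moments
finite. Moreover $\theta_1,\dots,\theta_R\asymp\theta$, where $\theta\to\infty$
and $\theta=O(n^{1-1/j})$. We put $\bSig=\E\x\x^T$.
\item $\E y=0$ and $\E y^4=O(1)$. The residual $\tilde y$ of the best linear
predictor of $y$ from $\x$ is uncorrelated with all polynomials in $\x$ of
degree less than $j$.
\item $m/n\to\phi\in(0,\infty)$ and $k/n\to\psi\in(0,\infty)\setminus\{1\}$.
\item The $\f_i$ are independent with law $\Normal(0,\I_n/\tr\bSig)$.
\item With $\Gamma(\f)=\E_{(\x,y)}[\tilde y\,h_j(\f^T\x)]$, the following
limits exist:
\[
b=\lim\|\E[y\z]\|^2,\qquad \tau=\lim\E\tilde y^2>0,\qquad
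\kappa=\lim n\,\E\,\Gamma(\f_1)^2 .
\]
\item The design is deterministic and may depend on $n$. All $\sigma_i$ belong
to one fixed compact subset of $L^2(\Normal(0,1))$ whose elements obey a common
bound $|\sigma(x)|\le C(1+|x|^K)$. The penalty $\lambda$ stays in a compact
subset of $(0,\infty)$, and $\liminf\av{\mu_1^2}>0$.
\end{enumerate}
S.1--S.5 hold throughout, and ``design'' always means one that satisfies S.6.

\paragraph{Discussion of Assumptions}
Gaussian $\s$ with $R=1$ gives the inputs of~\cite{dd}. Other laws of $\s$
allow clusters or curved structure along the spikes. For $j=2$ the second
sentence of S.2 holds automatically, so the label is arbitrary, and
\[
\kappa=\lim\frac1n\Big(\|\mathbf C\|_F^2+\tfrac12(\tr\mathbf C)^2\Big),\qquad
\mathbf C=\E[\tilde y\,\x\x^T].
\]
Larger $j$ covers labels, such as odd ones, whose first nonlinear component
needs a larger spike. The odd activations analyzed in~\cite{dd} are already
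centered. S.6 allows any finite family of measurable activations of polynomial
growth, provided a positive fraction of neurons has a linear component. Its
constants may differ between designs, so an infimum over designs includes the
limit $\lambda\downarrow0$, taken after $n\to\infty$. We exclude $\psi=1$
because $\pi_0$ below can then be of the form $0/0$.

\paragraph{The linear benchmark}
Put $\Omega(t,\psi)=t^2\bar t^2/(\psi-t^2)$ and
\begin{equation}
\Glin=\min_{0\le t\le\min(1,\phi,\psi)}\
\frac{\tau+b\bar t^2+b\,\Omega(t,\psi)}{1-(t^2+\Omega(t,\psi))/\phi}.
\label{eq:Glin}
\end{equation}
The denominator is nonnegative, and the ratio is $+\infty$ where it vanishes.
Section~\ref{sec:boundary} shows that $\Glin$ is the smallest limiting error of
designs with linear activations. Let $t_0$ be a minimizer, and set
\[
g=\frac{\Glin}{\phi},\qquad \pi_0=\frac{t_0(1-t_0)}{\psi-t_0^2}.
\]

\begin{lemma}
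\label{lem:lin}
We have $t_0<\min(1,\phi,\psi)$ and
$(b+g)\big(\pi_0+t_0(1-\pi_0)^2\big)=b$. For all real $t$,
\begin{equation}
\tau-\Glin+b\bar t^2+gt^2+(b+g)\big(2\pi_0t\bar t-\pi_0^2(\psi-t^2)\big)
=(b+g)(1-\pi_0)^2(t-t_0)^2 .
\label{eq:square}
\end{equation}
\end{lemma}
\begin{proof}
Let $L(t)=\tau-\Glin+b\bar t^2+gt^2+(b+g)\Omega(t,\psi)$. This is the numerator
of \eqref{eq:Glin} minus $\Glin$ times the denominator, so $L\ge0=L(t_0)$ on
the interval. With $\pi=t\bar t/(\psi-t^2)\in[0,1]$,
\[
\tfrac12L'(t)=(b+g)\big(\pi+t(1-\pi)^2\big)-b .
\]
If $b=0$, then $t_0=0$ and $L'(0)=0$. If $b>0$, then $L'(0)<0$, while $L'=2g>0$
at $t=\min(1,\psi)$. Suppose $t_0=\phi<\min(1,\psi)$. The denominator is then
$\bar t_0(1-\pi_0)$, and the numerator exceeds
$b\bar t_0(\bar t_0+t_0\pi_0)$. Hence $(b+g)t_0(1-\pi_0)>b$, which gives
$L'(t_0)>0$, a contradiction. So $t_0$ is not the right endpoint, and
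$L'(t_0)=0$ in all cases.

The left side of \eqref{eq:square} is a quadratic with leading coefficient
$(b+g)(1-\pi_0)^2$. It has the same value and derivative as $L$ at $t_0$, which
proves the identity.
\end{proof}

\section{Main Results}

Section~\ref{sec:risk} states a formula for the error of an arbitrary design,
which is proved in the appendices. Sections~\ref{sec:boundary}
and~\ref{sec:shared} derive the two phase boundaries. Section~\ref{sec:opt}
solves the design problem for $j=2$.

\subsection{The Error of an Arbitrary Design}
\label{sec:risk}

Given a design, let $\nu>0$ and $t\in(0,1)$ be the unique solution of
\begin{equation}
\begin{gathered}
\Lambda_i=\bar t\mu_{1,i}^2+D_i+\nu,\qquad
p_i=\bar t\mu_{1,i}^2/\Lambda_i,\qquad q_i=D_i/\Lambda_i,\\
t=\av p,\qquad u=\av q,\qquad \lambda=\nu\big(1-(t+u)/\phi\big).
\end{gathered}
\label{eq:fix}
\end{equation}
One can read $p_i$ and $q_i$ as the degrees of freedom that neuron $i$ spends
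on linear and on nonlinear functions. Define $A$ and $\pi_i$ ($1\le i\le k$) by
\begin{equation}
\pi_i=Ap_i+q_i,\qquad A=\bar t+\av{p\pi}.
\label{eq:pi}
\end{equation}
Since $p_i+q_i<1$, we have $A=(\bar t+\av{pq})/(1-\av{p^2})\in(0,1]$ and
$\pi_i\le1$. By S.6, the numbers $t$, $\bar t$, $\nu$ and $\lambda/\nu$ stay
away from zero.

Every neuron also has a component in a fixed finite-dimensional space. Write
$\f_i^T\x=\bzeta_i^T\s+(\f_i^\perp)^T\z$ and
$\varrho=(\|\z\|^2-d)/\sqrt{2d}$. Let $\cH\subset L^2$ be spanned by $\varrho$
and the centered polynomials in $\s$ of degree at most $j$. Set
\[
v_i=\sum_{l=1}^ja_{l,i}\big((\bzeta_i^T\s)^l-\E_\s(\bzeta_i^T\s)^l\big)
+\frac{\mu_{2,i}}{\sqrt d}\,\varrho\ \in\cH .
\]
Here $a_{j,i}=\mu_{j,i}/\sqrt{j!}$. For $l<j$, $a_{l,i}$ is the $l$th Taylor
coefficient at $0$ of $x\mapsto\E\sigma_i(x+rZ)$, where
$r^2=d/\tr\bSig=1-O(\theta/n)$. Define $\V^T\w=\sum_iw_iv_i$ and
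$\bLam=\operatorname{diag}(\Lambda_i)$, and let $y_\circ$ be the projection of
$\tilde y$ on $\cH$. Finally, put
\begin{equation}
\bc=\V y_\circ,\quad \w_*=(\bLam+\V\V^T)^{-1}\bc,\quad X=\bc^T\w_*,\quad
N=2X-\|\V^T\w_*\|^2-\sum_i\pi_i\Lambda_iw_{*i}^2 .
\label{eq:N}
\end{equation}
The number $N$ is the nonlinear gain. Directly from the definitions,
\begin{equation}
X=\w_*^T\bLam\w_*+\|\V^T\w_*\|^2
=\max_\w\big\{2\bc^T\w-\w^T\bLam\w-\|\V^T\w\|^2\big\}
\le\min\big(\bc^T\bLam^{-1}\bc,\|y_\circ\|^2\big).
\label{eq:X}
\end{equation}

\begin{proposition}
\label{prop:risk}
For every design,
\begin{equation}
\G=\frac{\tau+b\bar t^2+b\bar t\av{p\pi}-N}
{1-\big(t^2+\bar t\av{p\pi}+\av{q\pi}\big)/\phi}+\op(1).
\label{eq:risk}
\end{equation}
\end{proposition}

\begin{lemma}
\label{lem:V}
\begin{enumerate}[label=(\roman*)]
\item $c_i=\mu_{j,i}\bar\Gamma(\bzeta_i)$ for a polynomial $\bar\Gamma$ with
$\E\bar\Gamma(\bzeta_1)^4=O(n^{-2})$ and
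$n\E(\Gamma(\f_1)-\bar\Gamma(\bzeta_1))^2\le o(1)\|\tilde y\|^2$, uniformly in
$\tilde y$. Hence
$\sum_i\omega_i\bar\Gamma(\bzeta_i)^2=\kappa\av\omega+\op(1)$ for bounded
deterministic weights $\omega_i$.
\item $\V^T\w=(\Z^T\w)^T\s+\V_+^T\w$, where $\Z$ has rows
$a_{1,i}\bzeta_i^T$. With high probability all singular values of $\Z$ are of
order $\sqrt\theta$, whereas $\|\V_+\|=\op(\sqrt\theta)$.
\item $v_i$ depends linearly on $\sigma_i$, and $\E\|v_i\|^4=O(n^{-2})$ if
$\sigma_i=h_j$.
\end{enumerate}
\end{lemma}

The proofs are in Appendices~\ref{app:features} and~\ref{app:risk}. The
denominator in \eqref{eq:risk} lies in $[\lambda/\nu,1]$. Thus $\G-\Glin$
equals $\cE$ divided by this denominator, up to $\op(1)$, where
\begin{equation}
\cE=\tau-\Glin+b\bar t^2+gt^2+(b+g)\bar t\av{p\pi}+g\av{q\pi}-N .
\label{eq:E}
\end{equation}

We will construct designs by prescribing $(p_i,q_i)$ for one or two groups of
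neurons. Any nonnegative values with $p_i+q_i<1$, $0<t<1$ and $t+u<\phi$ can be
realized. Take $\nu=1$, $\Lambda_i=(1-p_i-q_i)^{-1}$, $\lambda=1-(t+u)/\phi$
and
\begin{equation}
\sigma_i=\sqrt{p_i\Lambda_i/\bar t}\;h_1+\sqrt{q_i\Lambda_i}\;h_j .
\label{eq:realize}
\end{equation}

\subsection{The Exact Phase Boundary}
\label{sec:boundary}

We say that a design \emph{beats} a number $G$ if, for some $\delta>0$, it
satisfies $\G\le G-\delta$ with probability tending to one.

\begin{theorem}
\label{thm:main}
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\le\pi_0\sqrt{(b+g)(\kappa+g)}$, then every design satisfies
$\G\ge\Glin-\op(1)$.
\item If $\kappa>\pi_0\sqrt{(b+g)(\kappa+g)}$, then $\Glin$ is beaten by a
design in which each activation is a multiple of $h_1$ or a multiple of $h_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Pi=(b+g)\pi_0^2$. The two cases are $\kappa^2/(\kappa+g)\le\Pi$ and
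$\kappa^2/(\kappa+g)>\Pi$.

\textit{Splitting the neurons.} Count a fraction $Ap_i/\pi_i$ of neuron $i$ as
linear and the remaining fraction $q_i/\pi_i$ as nonlinear. Neurons with
$\pi_i=0$ have $p_i=q_i=c_i=0$ and are omitted. The resulting widths are
\[
\psi_1=\av{Ap/\pi},\qquad\psi_2=\av{q/\pi},\qquad \psi_1+\psi_2\le k/n .
\]

\textit{The linear fractions.} By Cauchy--Schwarz,
$At^2\le\av{p\pi}\psi_1$. Substituting $A=\bar t+\av{p\pi}$ gives
$\av{p\pi}(\psi_1-t^2)\ge\bar tt^2>0$. Therefore
\begin{equation}
\bar t\av{p\pi}\ \ge\ \Omega(t,\psi_1)\ \ge\ 2\pi_0t\bar t-\pi_0^2(\psi_1-t^2).
\label{eq:linfrac}
\end{equation}
Inserting this in \eqref{eq:E} and using \eqref{eq:square}, we obtain
\begin{equation}
\cE\ge(\psi-\psi_1)\Pi+g\av{q\pi}-N .
\label{eq:E1}
\end{equation}

\textit{The nonlinear fractions.} Let $Y=\sum_i\pi_i\Lambda_iw_{*i}^2$, which
is bounded by \eqref{eq:X}. Note that $\mu_{j,i}^2/\Lambda_i\le q_i\le\pi_i$.
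Cauchy--Schwarz, \eqref{eq:X} and Lemma~\ref{lem:V}(i) give two bounds:
\begin{align*}
X&\le\Big(Y\sum_i\frac{c_i^2}{\pi_i\Lambda_i}\Big)^{1/2}
\le\sqrt{\kappa\psi_2Y}+\op(1),\\
X&\le\sum_i\frac{c_i^2}{\Lambda_i}\le\kappa u+\op(1)
\le\kappa\sqrt{\psi_2\av{q\pi}}+\op(1).
\end{align*}
Average them with weights $\kappa/(\kappa+g)$ and $g/(\kappa+g)$, and apply
$2\sqrt{xx'}\le x+x'$ to each term:
\[
2X\le Y+\frac{\kappa^3\psi_2}{(\kappa+g)^2}
+g\av{q\pi}+\frac{g\kappa^2\psi_2}{(\kappa+g)^2}+\op(1).
\]
Since $N\le2X-Y$, it follows that
$N-g\av{q\pi}\le\psi_2\kappa^2/(\kappa+g)+\op(1)$. With \eqref{eq:E1},
\begin{equation}
\cE\ge\psi_2\Big(\Pi-\frac{\kappa^2}{\kappa+g}\Big)-\op(1).
\label{eq:conv}
\end{equation}
This proves (i).

\textit{A matching design.} Fix a small $\epsilon>0$. Give
$\lfloor\epsilon n\rfloor$ neurons the values $p_i=0$ and
$q_i=q:=\kappa/(\kappa+g)$. Give the others $q_i=0$ and a common $p_i$, chosen
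so that $t=t_0+\epsilon$. By Lemma~\ref{lem:lin}, these values can be realized
by \eqref{eq:realize}.

Let $\w_0=\bLam^{-1}\bc$. Then
$X_0:=\bc^T\w_0=\epsilon\kappa q+\op(1)$. The vector $\w_0$ is supported on the
nonlinear neurons, so Lemma~\ref{lem:V}(iii) gives
$\|\V^T\w_0\|^2\le C\epsilon^2$ with high probability. The expression maximized
in \eqref{eq:X} equals
$X_0-\|\bLam^{1/2}(\w-\w_0)\|^2-\|\V^T\w\|^2$. Comparing $\w_*$ with $\w_0$
yields
\[
X_0-X=\|\bLam^{1/2}(\w_*-\w_0)\|^2+\|\V^T\w_*\|^2\le C\epsilon^2 .
\]
The nonlinear neurons have $\pi_i=q$. Hence
\begin{equation}
N-g\av{q\pi}=\epsilon\big(\kappa q(2-q)-gq^2\big)+O(\epsilon^{3/2})+\op(1)
=\frac{\epsilon\kappa^2}{\kappa+g}+O(\epsilon^{3/2})+\op(1).
\label{eq:gain}
\end{equation}
For the linear neurons, \eqref{eq:pi} gives
$\bar t\av{p\pi}=\Omega(t,\psi-\epsilon)+o(1)$. Now
$\partial_\psi\Omega(t_0,\psi)=-\pi_0^2$, and $L(t_0)=L'(t_0)=0$ in
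Lemma~\ref{lem:lin}. Thus
\[
\cE=\epsilon\Big(\Pi-\frac{\kappa^2}{\kappa+g}\Big)+O(\epsilon^{3/2})+\op(1),
\]
and a small enough $\epsilon$ proves (ii).
\end{proof}

Linear designs have $\psi_2=0$, so by \eqref{eq:conv} none of them beats
$\Glin$. For identical linear activations, \eqref{eq:risk} is the ratio in
\eqref{eq:Glin}. Thus $\Glin$ is the optimal linear error, as claimed earlier.

\subsection{The Boundary for a Shared Activation}
\label{sec:shared}

With a shared activation, the part of $\Gamma$ that is linear in the weights
cannot be used. Suppose that
\[
\kappa_\circ=\lim n\min_{\bh\in\R^n}\E\big(\Gamma(\f_1)-\bh^T\f_1\big)^2
\]
exists. By S.2, $\Gamma$ is a homogeneous polynomial of degree $j$. Hence
$\kappa_\circ=\kappa$ when $j$ is even.

\begin{theorem}
\label{thm:shared}
If
\begin{equation}
\kappa_\circ>\pi_0\,\frac{(b+g)+(\kappa_\circ+g)}2,
\label{eq:AM}
\end{equation}
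then $\Glin$ is beaten by a shared activation in the span of $h_1$ and $h_j$.
If \eqref{eq:AM} fails and $\psi\ge2+b/(2g)$, then every design with a shared
activation satisfies $\G\ge\Glin-\op(1)$.
\end{theorem}

\begin{proof}
Drop the neuron index and put $W=\psi-t^2$. Up to $o(1)$, equation
\eqref{eq:pi} gives $\pi=(t\bar t+u)/W$. By \eqref{eq:N} and \eqref{eq:X},
\[
N=(2-\pi)X-(1-\pi)\|\V^T\w_*\|^2 .
\]

\textit{An upper bound on the gain.} Write
$\bar\Gamma(\bzeta)=\bar\Gamma_\circ(\bzeta)+\bh^T\bzeta$ with
$\E[\bar\Gamma_\circ(\bzeta_1)\bzeta_1]=0$. Then $\|\bh\|=O(\theta^{-1/2})$ and
$\bc=\bc_\circ+(\mu_j/a_1)\Z\bh$, where
$c_{\circ i}=\mu_j\bar\Gamma_\circ(\bzeta_i)$. By Lemma~\ref{lem:V}(i),
\[
\|\bc_\circ\|^2/\Lambda=\kappa_\circ\psi\mu_j^2/\Lambda+\op(1)
\le\kappa_\circ u+\op(1).
\]
Both $\w_*$ and $\V^T\w_*$ are bounded, so Lemma~\ref{lem:V}(ii) gives
$\Z^T\w_*=\op(\sqrt\theta)$. Thus $X=\bc_\circ^T\w_*+\op(1)$, and
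\begin{equation}
X^2\le\kappa_\circ u\,\Lambda\|\w_*\|^2+\op(1)
=\kappa_\circ u\big(X-\|\V^T\w_*\|^2\big)+\op(1).
\label{eq:X2}
\end{equation}
Consequently $X\le\kappa_\circ u+\op(1)$ and
$N\le(2-\pi)\kappa_\circ u+\op(1)$.

\textit{The bound is attained to first order.} Let $\kappa_\circ>0$, and use
the activation \eqref{eq:realize} with small $u$. Test \eqref{eq:X} with the
projection of $\bc_\circ/\Lambda$ on $\ker\Z^T$. The projection changes this
vector by $\op(1)$, because $\Z^T\bc_\circ$ is centered with variance
$O(\theta/n)$. Also $\|\V_+\|^2\le Cu$ with high probability, by
Lemma~\ref{lem:V}(iii). This gives $X\ge\kappa_\circ u-Cu^2-\op(1)$. Then
\eqref{eq:X2} forces $\|\V^T\w_*\|^2\le Cu^2+\op(1)$, so
$N=(2-\pi)\kappa_\circ u+O(u^2)+\op(1)$.

\textit{Comparison with the benchmark.} Let $\Phi(t,u)$ be \eqref{eq:E} with
$N$ replaced by $(2-\pi)\kappa_\circ u$. Put
\[
e=t\bar t-\pi_0W=(t-t_0)\big(1-(1-\pi_0)(t+t_0)\big),
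\]
so that $\pi=\pi_0+(e+u)/W$ and $|e|\le|t-t_0|$. Expanding and using
\eqref{eq:square},
\[
\Phi=(b+g)(1-\pi_0)^2(t-t_0)^2
+\big(\pi_0(b+2g+\kappa_\circ)-2\kappa_\circ\big)u
+\frac{(e+u)\big((b+g)e+(\kappa_\circ+g)u\big)}{W}.
\]
Under \eqref{eq:AM} the coefficient of $u$ in the middle term is negative. The
choice $t=t_0+\epsilon$, $u=\epsilon$ then beats $\Glin$ for small $\epsilon$.

For the converse, $\Phi$ is nonincreasing in $\kappa_\circ$. It therefore
suffices to show $\Phi\ge0$ at $\kappa_\circ=\pi_0(b+2g)/(2-\pi_0)$, where the
middle term vanishes. Lemma~\ref{lem:lin} gives $\pi_0\le b/(b+g)$, so this
value is at most $b$. Minimizing over real $u$, the last numerator is at least
\[
-\frac{(b-\kappa_\circ)^2e^2}{4(\kappa_\circ+g)}\ge-\frac{b^2(t-t_0)^2}{4g}.
\]
The width condition gives $W\ge1+b/(2g)$ and $\pi_0\le1/4$. The last term of
$\Phi$ is thus at least $-b(t-t_0)^2/2$, and the first is at least
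$9b(t-t_0)^2/16$.
\end{proof}

\subsection{The Best Random Feature Model}
\label{sec:opt}

Take $j=2$, so that $\theta=O(\sqrt n)$ and the label is arbitrary. Let
$\chi_\f$ be $h_2(\f^T\x)$ minus its best affine predictor. Define the operator
$T=n\,\E[\chi_{\f_1}\otimes\chi_{\f_1}]$ on $L^2$. Suppose that the limits
\[
N_1(u)=\lim\big(\|\tilde y\|^2-\|(I+uT)^{-1}\tilde y\|^2\big),\qquad
N_2(u)=\lim\|T^{1/2}(I+uT)^{-1}\tilde y\|^2
\]
exist for $u\ge0$. This always holds along a subsequence. Put
\[
G(t,u;\Omega_1,\Omega_2)=
\frac{\tau+b\bar t^2+b\,\Omega_1-N_1(u)+\Omega_2N_2(u)}
{1-(t^2+\Omega_1+\Omega_2)/\phi}.
\]
We call $G^*$ the \emph{optimal error} of a class of designs if every member
satisfies $\G\ge G^*-\op(1)$ and every number above $G^*$ is beaten by some
member.

\begin{theorem}
\label{thm:opt}
Let $j=2$. In the infima below, $0<t<1$, $u\ge0$ and $t+u<\phi$.
\begin{enumerate}[label=(\roman*)]
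\item The optimal error over all designs is
\[
\inf_{t,u,\psi_2:\ u<\psi_2<\psi-t}
G\big(t,u;\ \Omega(t,\psi-\psi_2),\ u^2/\psi_2\big).
\]
It is approached by designs with two activations, multiples of $h_1$ and of
$h_2$.
\item The optimal error over shared activations is
\[
\inf_{t,u:\ t+u<\psi}G\big(t,u;\ \pi t\bar t,\ \pi u\big),\qquad
\pi=\frac{t\bar t+u}{\psi-t^2}.
\]
It is approached by quadratic polynomials.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar\chi_i$ be $(\bzeta_i^T\s)^2/\sqrt2+\varrho/\sqrt d$ minus its best
affine predictor. Then $\bar\Gamma(\bzeta_i)=\E_{(\x,y)}[\tilde y\bar\chi_i]$;
see \eqref{eq:Gbar}. The operator
$\bar T=n\E[\bar\chi_1\otimes\bar\chi_1]$ is bounded, and the uniformity in
Lemma~\ref{lem:V}(i) gives $\|T-\bar T\|\to0$.

Let $\V_2$ have rows $\mu_{2,i}\bar\chi_i$. Thus $\V_2^T\w$ is $\V^T\w$ with
its component linear in $\s$ removed. The vector $\w_*$ minimizes
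$\w^T\bLam\w+\|y_\circ-\V^T\w\|^2$. Replacing $\V$ by $\V_2$ can only lower
this objective, and the new minimizer is
\[
\w_2=\bLam^{-1}\V_2(I+\V_2^T\bLam^{-1}\V_2)^{-1}y_\circ .
\]
The rows of $\Z$ are odd in $\bzeta_i$ and those of $\V_2$ are even. Hence
$\Z^T\bLam^{-1}\V_2$ is centered with variance $O(\theta/n)$, and the linear
component of $\V^T\w_2$ is bounded in probability. By Lemma~\ref{lem:V}(ii), we
can cancel it up to $\op(1)$ by adding to $\w_2$ a vector of norm
$O_{\mathbb P}(\theta^{-1/2})$ in the range of $\Z$. The two minima therefore
differ by $\op(1)$. Strong convexity gives $\w_*=\w_2+\op(1)$ and
$\V^T\w_*=\V_2^T\w_2+\op(1)$.

Put $q_i'=\mu_{2,i}^2/\Lambda_i\le q_i$ and $u'=\av{q'}$. The law of large
numbers gives
$\V_2^T\operatorname{diag}(\omega_i/\Lambda_i)\V_2=\av{\omega q'}\bar T+\op(1)$
for bounded deterministic $\omega_i$. Hence
\[
N=N_1(u')-\av{q'\pi}N_2(u')+\op(1),
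\]
and \eqref{eq:risk} yields
\[
\G\ge G\big(t,u';\ \bar t\av{p\pi},\ \av{q'\pi}\big)-\op(1).
\]
Equality holds, up to $\op(1)$, if all activations are quadratic. The designs
\eqref{eq:realize} therefore realize every value in the two infima.

It remains to prove the lower bounds. The function $G$ is nondecreasing in
$\Omega_1$ and $\Omega_2$ as long as its denominator is positive. For a shared
activation, $\pi\ge(t\bar t+u')/(\psi-t^2)-o(1)$, which proves (ii).

For a general design, take $\psi_1,\psi_2$ from the proof of
Theorem~\ref{thm:main}. By \eqref{eq:linfrac},
$\bar t\av{p\pi}\ge\Omega(t,k/n-\psi_2)$. By Cauchy--Schwarz,
$\av{q'\pi}\ge u'^2/\psi_2$. Since $\pi_i\le1$, we have $u'\le\psi_2$ and
$\av{p\pi}\le t$, and the latter gives $\psi_1\ge t$ through
\eqref{eq:linfrac}. So every limit point of $(t,u',\psi_2)$ lies in the closure
of the domain in (i), with $0<t<1$ and $t+u'<\phi$. The objective is continuous
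at such points, where $0^2/0$ is read as $0$. This proves (i).
\end{proof}

\begin{remark}
The width condition in Theorem~\ref{thm:shared} cannot be dropped. Fix $j=2$,
$\psi>1$ and $b,\tau>0$, keep $\|T\|$ bounded, and let $\phi\to\infty$, so that
$g\to0$. Lemma~\ref{lem:lin} gives $\pi_0\sim g/(b\psi)$, so \eqref{eq:AM}
fails for $\kappa=g/(4\psi)$. Now let $t\uparrow1$ in
Theorem~\ref{thm:opt}(ii). By \eqref{eq:square},
\[
\cE\le O(g^2)+\frac{(g+\kappa)u^2}{\psi-1}-\frac{\kappa u}{1+u\|T\|}+\op(1).
\]
This is negative for a small fixed $u$ once $g$ is small. A quadratic term of
finite size can thus help when an infinitesimal one does not.
\end{remark}

\section{The Phase Diagram in Alignment and Spike Size}
\label{sec:plane}

\paragraph{Comparison with ridge regression}
A second benchmark is ridge regression on $\x$ itself. Apply
Lemma~\ref{lem:ridge} with $\bphi=\x$ and $t=1/(1+\nu)$. It shows that the
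optimally tuned error $\Gridge$ is \eqref{eq:Glin} with $\psi=\infty$ and
$\Omega=0$.

\begin{corollary}
\label{cor:ridge}
If $\kappa=0$, then $N=\op(1)$ for every design, and no design at any width
beats $\Gridge$. If $\kappa>0$, then some design beats $\Gridge$ at every
sufficiently large $\psi$. In the setting of Theorem~\ref{thm:opt}, this
happens exactly when the infimum in (i) is below $\Gridge$.
\end{corollary}
\begin{proof}
If $\kappa=0$, then $0\le N\le2X=\op(1)$. So \eqref{eq:risk} is at least
$(\tau+b\bar t^2)/(1-t^2/\phi)-\op(1)$. For $\kappa>0$, note that
Lemma~\ref{lem:lin} also gives $t_0<\min(1,\phi)$ and $L'(t_0)=0$ when
$\Omega=0$. Use the matching design of Theorem~\ref{thm:main} with these $t_0$
and $g$. The constants in \eqref{eq:gain} do not depend on $\psi$. Relative to
$\Gridge$ we get
\[
\cE=(b+g)\Omega(t,\psi-\epsilon)-\frac{\epsilon\kappa^2}{\kappa+g}
+O(\epsilon^{3/2})+\op(1).
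\]
Choose $\epsilon$ small and then $\psi$ large. The last claim is immediate.
\end{proof}

\paragraph{The single-index model}
In~\cite{dd}, $\x\sim\Normal(0,\I_n+\theta\bm\gamma\bm\gamma^T)$ and
$y=\sigma_*(\bm\xi^T\x/\sqrt{1+\theta\alpha^2})$, where $\bm\gamma,\bm\xi$ are
unit vectors and $\alpha=\bm\gamma^T\bm\xi$. Center $\sigma_*$, let
$\tilde\mu_l$ be its orthonormal Hermite coefficients, and let $j\ge2$ be
minimal with $\tilde\mu_j\ne0$. Then $\Gamma(\f_i)=\tilde\mu_j\eta_i^j$, where
\[
\eta_i=\frac{\f_i^T(\bm\xi+\theta\alpha\bm\gamma)}{\sqrt{1+\theta\alpha^2}}
\]
is the correlation introduced in~\cite{dd}. Suppose
$\theta/n^{1-1/j}\to\vartheta$ and $\theta\alpha^2/(1+\theta\alpha^2)\to\rho^2$.
Then
\begin{equation}
b=\tilde\mu_1^2(1-\rho^2),\qquad \tau=\sum_{l\ge2}\tilde\mu_l^2,\qquad
\kappa=(2j-1)!!\ \tilde\mu_j^2\,(\vartheta\rho^2)^j .
\label{eq:index}
\end{equation}
For $j=3$ one has $\kappa_\circ=2\kappa/5$. For $j=2$, the functions $N_1$ and
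$N_2$ are obtained by replacing $T$ and $\tilde y$ with
\[
\begin{pmatrix}3\vartheta^2&\vartheta\\ \vartheta&1\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}\tilde\mu_2\rho^2\\0\end{pmatrix}.
\]

\paragraph{Location of the boundary}
If $\theta\asymp n^\beta$ with $0<\beta<1/2$, then $\kappa=0$ for every
$\alpha$. For a shared activation, \eqref{eq:risk} then depends only on
$\mu_1^2$ and $D$, and neither benchmark can be beaten. Yet
$\max_i|\eta_i|\gg n^{-1/2}$ in this range when $\alpha=1$. So the curve
$\eta\asymp n^{-1/2}$ does not mark an asymptotic transition.

When $\tilde\mu_1\ne0$, Theorem~\ref{thm:main} and \eqref{eq:index} give the
true boundary as an explicit curve $\vartheta(\rho)$, $0<\rho<1$. It lies at
\[
\theta\asymp n^{1-1/j},\qquad \alpha\asymp\theta^{-1/2},\qquad
(\E\eta_i^2)^{1/2}\asymp n^{-1/(2j)} .
\]
The spike must therefore be of order $n^{1/2}$ for a ReLU teacher and of order
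$n^{2/3}$ for a tanh teacher. The alignment sweep in~\cite{dd} used a ReLU
teacher and $\theta=\sqrt n$, which is exactly the critical scale.

\paragraph{More alignment can remove the advantage}
Let $\phi,\psi>1$ and $\sigma_*=Mh_1+h_j$ with $M>1$. Then $\tau=1$,
$b=M^2(1-\rho^2)$ and $\kappa=\kappa_1\rho^{2j}$, where
$\kappa_1=(2j-1)!!\,\vartheta^j$. Theorem~\ref{thm:main} has the form
$\kappa>\kappa_*(b)$, with $\kappa_*(0)=0$ and $\kappa_*(b)>0$ for $b>0$.

We claim that $\kappa_*(b)\to0$ as $b\to\infty$. Taking $t=1$ in
\eqref{eq:Glin} gives $g\le1/(\phi-1)$. Lemma~\ref{lem:lin} gives
$\pi_0(1-\pi_0)\le g/(b+g)$, and $\pi_0\le1/\psi$. Hence
$(b+g)\pi_0^2=O(1/b)$, which proves the claim.

Choose $0<\kappa_1<\kappa_*(1)$, and then $M>2$ with
$\kappa_*(M^2/2)<2^{-j}\kappa_1$. At the alignments
\[
\rho^2=0,\quad \tfrac12,\quad 1-M^{-2},\quad 1,
\]
the phase is respectively linear, nonlinear, linear and nonlinear.

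\section{Conclusion}

Once the activations are optimized, ridge-trained RFMs on spiked data undergo a
sharp linear-to-nonlinear transition. Apart from its variance, the nonlinear
part of the label affects the boundary through the single correlation $\kappa$.
Nonlinearity helps exactly when a nonlinear neuron is worth more than the
linear neuron it displaces. The results concern the squared loss, an isotropic
Gaussian bulk, and activations chosen independently of $\F$. We have not
treated other losses or activations that adapt to the realized weights.

\appendix

\section{Averaging over the Training Set}
\label{app:ridge}

\begin{lemma}
\label{lem:ridge}
Let $(\bphi,y)\in\R^k\times\R$ with $k=O(m)$, and put $\bS=\E\bphi\bphi^T$ and
$\bS_y=\E[y\bphi]$. Let $\lambda$ stay in a compact subset of $(0,\infty)$.
Suppose that:
\begin{enumerate}[label=(H\arabic*)]
\item $\bS$ is within $o(m)$ in trace norm of a matrix of bounded operator
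norm;
\item $\sup_{\|\B\|\le1}\E|\bphi^T\B\bphi-\tr\B\bS|=o(m)$;
\item $\E y^4\le C$ and $\E(\w^T\bphi)^4\le C(\w^T(\bS+\I)\w)^2$ for all $\w$.
\end{enumerate}
Let $\nu$ solve $\lambda=\nu(1-\tr\bP/m)$, where $\bP=\bS(\bS+\nu\I)^{-1}$, and
put $\bar\w=(\bS+\nu\I)^{-1}\bS_y$. Then the estimator \eqref{eq:ridge}
satisfies
\[
\E\cR(\hat\w)=\frac{\cR(\bar\w)}{1-\tr\bP^2/m}+o(1).
\]
\end{lemma}

\begin{proof}
Put $a=\lambda/\nu$ and $\bar\bG=(a\bS+\lambda\I)^{-1}$. Then
$1/a=1+\tr\bS\bar\bG/m$ is bounded. Let $\hat\bS$ be the empirical second
moment and $\bG=(\hat\bS+\lambda\I)^{-1}$. Let $\bG_1$ and $\hat\w_1$ be
obtained by deleting the first sample $(\bphi_1,y_1)$, keeping the factor
$1/m$. Put $\delta=\bphi_1^T\bG_1\bphi_1/m$.

\textit{Traces.} For bounded $\B$, the rank-one formula gives
$|\tr\B(\bG-\bG_1)|\le\|\B\|/\lambda$. By the bounded differences inequality,
$\tr\B\bG/m$ is within $o(1)$ of its mean, except with probability
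$O(e^{-\sqrt m})$. By (H1), the same holds for $\B=\bS$ and $\B=\bP\bS$.

Let $a'=(1+\E\tr\bS\bG/m)^{-1}$ and $\bG'=(a'\bS+\lambda\I)^{-1}$. By (H2),
$(1+\delta)^{-1}-a'\to0$ in probability. The resolvent identity and (H2) now
give
\[
\frac1m\E\tr\B(\bG-\bG')=\frac1m\E\Big[a'\tr\bS\bG'\B\bG
-\frac{\bphi_1^T\bG'\B\bG_1\bphi_1}{1+\delta}\Big]=o(1).
\]
Again (H1) extends this to $\B=\bS$ and $\B=\bP\bS$. The case $\B=\bS$ says
that $a'+\tr(a'\bS\bG')/m=1+o(1)$. The left side is increasing in $a'$ with
slope at least one, and it equals $1$ at $a'=a$. Hence $a'=a+o(1)$.

Consequently, outside an event of probability $O(e^{-\sqrt m})$ determined by
the other samples, the following hold in $L^2$ conditionally on those samples:
\begin{equation}
\frac1{1+\delta}=a+o(1),\qquad
\frac{\bphi_1^T\bG_1\bP\bphi_1}{m(1+\delta)^2}=\frac am\tr\bP^2+o(1).
\label{eq:cond}
\end{equation}
For the second relation, its left side is at most $C\|\bphi_1\|/\sqrt m$ in
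absolute value, and $\|\bphi_1\|^2/m$ is uniformly integrable by (H2).

\textit{The estimator.} Put $e_1=y_1-\bphi_1^T\hat\w_1$ and
$r_i=y_i-\bphi_i^T\hat\w$. Then
\begin{equation}
r_1=\frac{e_1}{1+\delta},\qquad \hat\w=\hat\w_1+\frac{r_1}m\bG_1\bphi_1,\qquad
\|\bS^{1/2}(\hat\w-\hat\w_1)\|^2\le\frac{\|\bS\|}{\lambda m}e_1^2=o(1)e_1^2 .
\label{eq:loo}
\end{equation}
Write $\G=\E\cR(\hat\w)$. By \eqref{eq:loo},
$\E e_1^2=\E\cR(\hat\w_1)=(1+o(1))\G$. With $\bDel=\hat\w-\bar\w$, the normal
equations for $\hat\w$ and $\bar\w$ give
\begin{equation}
(a\bS+\lambda\I)\bDel=\frac1m\sum_{i=1}^m
\big[\bphi_ir_i-a(\bS_y-\bS\hat\w)\big].
\label{eq:normal}
\end{equation}

Let $\Xi=1+\cR(\hat\w_1)+\|\hat\w_1\|^2$. Since
$\lambda\|\hat\w_1\|^2\le\sum_iy_i^2/m$, we have $\E\Xi\le C(1+\G)$ and
$\E\Xi^2\le Cm^2$. Suppose that $\bh$ is a function of the other samples with
$\bh^T(\bS+\I)\bh\le C\Xi$. By (H3), $e_1$ and $\bh^T\bphi_1$ have conditional
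$L^4$ norms at most $C\sqrt\Xi$. The conditional mean of $\bphi_1e_1$ is
$\bS_y-\bS\hat\w_1$. H\"older's inequality, \eqref{eq:cond} and \eqref{eq:loo}
therefore give
\begin{equation}
\E\,\bh^T\big[\bphi_1r_1-a(\bS_y-\bS\hat\w)\big]=o(1+\G).
\label{eq:orth}
\end{equation}
The exceptional event contributes $o(1)$ because $\E\Xi^2\le Cm^2$.

Taking $\bh=\bar\bG\bar\w$ in \eqref{eq:orth} gives
$\E\bar\w^T\bDel=o(1+\G)$. Next multiply \eqref{eq:normal} by $\bDel^T\bP/a$
and use exchangeability:
\[
\E\bDel^T\bS\bDel=\frac1a\E\,\bDel^T\bP\big[\bphi_1r_1-a(\bS_y-\bS\hat\w)\big].
\]
Split $\bDel=(\hat\w_1-\bar\w)+(\hat\w-\hat\w_1)$. The first part contributes
$o(1+\G)$, by \eqref{eq:orth} with $\bh=\bP(\hat\w_1-\bar\w)$. The second part,
paired with $\bS_y-\bS\hat\w$, contributes $o(1+\G)$ by \eqref{eq:loo} and the
inequality $|\bh^T(\bS_y-\bS\w)|\le\|\bS^{1/2}\bh\|\cR(\w)^{1/2}$. What remains
is
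\[
\frac1{am}\E\big[r_1^2\,\bphi_1^T\bG_1\bP\bphi_1\big]
=\frac{\tr\bP^2}m\,\G+o(1+\G),
\]
by \eqref{eq:cond}. Finally,
$\cR(\hat\w)=\cR(\bar\w)-2\nu\bar\w^T\bDel+\bDel^T\bS\bDel$. Hence
$\G=\cR(\bar\w)+\G\tr\bP^2/m+o(1+\G)$. Since $1-\tr\bP^2/m\ge a$, the lemma
follows.
\end{proof}

\section{Structure of the Features}
\label{app:features}

Let $\be_i=\f_i^\perp/\|\f_i^\perp\|$ and $\K=(\be_i^T\be_{i'})_{i,i'\le k}$.
Let $\W$ have rows $(\f_i^\perp)^T/r$. Its entries are independent
$\Normal(0,1/d)$ variables, and it is independent of the $\bzeta_i$. Standard
Gaussian bounds give, with high probability,
\[
\max_i\|\bzeta_i\|=o(1),\quad \max_i\big|\|\f_i^\perp\|-1\big|=o(1),\quad
\|\K\|\le C,\quad \max_{i\ne i'}|K_{ii'}|\le C\sqrt{(\log n)/n}.
\]
By \cite[Theorem 2.1]{ek} applied to the function $x^2$, we have
$\|(\W\W^T)^{\circ2}-\I-\mathbf 1\mathbf 1^T/d\|\to0$ in probability, where
$\circ$ denotes entrywise powers. The same then holds for $\K^{\circ2}$.
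Gershgorin's theorem gives $\sup_{l\ge3}\|\K^{\circ l}-\I\|\to0$. We work on
these events. Norms of features are taken over $\x$, with $\F$ fixed.

\begin{proof}[Proof of Lemma~\ref{lem:V}]
(i) By S.2, $c_i=\mu_{j,i}\bar\Gamma(\bzeta_i)$ with
\begin{equation}
\bar\Gamma(\bzeta)=\frac{\E[\tilde y(\bzeta^T\s)^j]}{\sqrt{j!}}
+\frac{\E[\tilde y\varrho]}{\sqrt d}.
\label{eq:Gbar}
\end{equation}
The second term vanishes if $j>2$. Since $(\theta/n)^j=O(1/n)$, we have
$\E\bar\Gamma^4=O(n^{-2})$.

Also by S.2, $\sqrt{j!}\,\Gamma(\f)=\E[\tilde y(\f^T\x)^j]$. Expand this power
binomially. We may replace $((\f^\perp)^T\z)^l$ by its component of Hermite
degree $l$, because the difference only produces terms of total degree below
$j$. By Bessel's inequality, the $l$th term is the contraction of
$\bzeta^{\otimes(j-l)}\otimes(\f^\perp)^{\otimes l}$ with a tensor of norm
$O(\|\tilde y\|)$.

The second-moment operator of $(\f^\perp)^{\otimes l}$ has Hilbert--Schmidt
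norm $(\E((\f_1^\perp)^T\f_2^\perp)^{2l})^{1/2}=O(n^{-l/2})$. For $l=1$ its
operator norm is $O(1/n)$. So for $l\ge1$ the $l$th term has mean square at
most
\[
C(\theta/n)^{j-l}\,n^{-\max(1,l/2)}\|\tilde y\|^2 .
\]
This is $o(1/n)\|\tilde y\|^2$ unless $l=j=2$. In that case the term is a
Gaussian quadratic form with variance $O(n^{-2})\|\tilde y\|^2$ and mean
$r^2\sqrt{2/d}\,\E[\tilde y\varrho]$. This proves the approximation of $\Gamma$
by $\bar\Gamma$. The last claim follows from Chebyshev's inequality.

(ii) We have $a_{1,i}=\mu_{1,i}+o(1)$ uniformly in $i$. The claim about $\Z$
follows from S.6 and the law of large numbers. Moreover
$\E\|\V_+\|_F^2=O(\theta^2/n+1)=o(\theta)$.

(iii) For $\sigma_i=h_j$, the coefficient $a_{l,i}$ is a constant multiple of
$\E h_{j-l}(rZ)=O(|r^2-1|^{(j-l)/2})$. Each polynomial term of $v_i$ is
therefore of order $(\theta/n)^{j/2}=O(n^{-1/2})$ in every moment. The term in
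$\varrho$ is also $O(n^{-1/2})$.
\end{proof}

\begin{lemma}
\label{lem:features}
With high probability over $\F$, the features satisfy (H1)--(H3). Put
$\B=\operatorname{diag}(\mu_{1,i})\W$, $\D=\operatorname{diag}(D_i)$ and
$\bbeta=\E[y\z]$. Let $y_\cH$ be the projection of $y$ on $\cH$, and let
\[
\cR_0(\w)=\|\tilde y\|^2-\|y_\circ\|^2+\|y_\cH-\V^T\w\|^2
+\|\bbeta-\B^T\w\|^2+\w^T\D\w .
\]
Then $|\cR(\w)-\cR_0(\w)|\le\op(1)(1+\|\w\|^2+\cR_0(\w))$, uniformly in $\w$.
Moreover, $\bS-\B\B^T-\D$ has trace norm $\op(n)$.
\end{lemma}

\begin{proof}
\textit{The conditional mean given $\s$.} The function
$(x,v)\mapsto\E\sigma_i(x+\sqrt vZ)$ is smooth for $v\in[1/2,2]$. Each of its
derivatives is $O(1+|x|^K)$, uniformly in $i$. Let $P_i(\s)$ be the polynomial
part of $v_i$. Taylor's theorem gives
\[
\big\|\E[\varphi_i\mid\s]-P_i\big\|_{L^4}\le
C\Big(\big|\|\f_i^\perp\|^2-r^2\big|\,\|\bzeta_i\|
+\frac\theta n\|\bzeta_i\|^j+\|\bzeta_i\|^{j+1}\Big).
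\]
The squares of the right sides have expected sum $O(\theta/n)$. Hence
\begin{equation}
\Big\|\E[\w^T\bphi\mid\s]-\sum_iw_iP_i\Big\|_{L^4}\le\op(1)\|\w\| .
\label{eq:spart}
\end{equation}

\textit{The rest of the feature.} Suppose that the functions
$\chi_i(\s,\be_i^T\z)$ have conditional mean zero given $\s$. Expand them in
Hermite polynomials and use Schur's bound $\|\K^{\circ l}\|\le\|\K\|$ for
$l\ge1$. This gives
\begin{equation}
\E\Big[\Big(\sum_iw_i\chi_i\Big)^2\Bigm|\s\Big]
\le\|\K\|\sum_iw_i^2\,\E[\chi_i^2\mid\s].
\label{eq:schur}
\end{equation}
Put $\varphi_i^0=\sigma_i(\be_i^T\z)-\mu_{0,i}$. By compactness and the growth
bound, $\E(\sigma_i(x+x'Z)-\sigma_i(Z))^2\to0$ uniformly in $i$ as
$(x,x')\to(0,1)$. Dominated convergence and \eqref{eq:schur} give
\begin{equation}
\big\|\w^T(\bphi-\E[\bphi\mid\s]-\bphi^0)\big\|\le o(1)\|\w\| .
\label{eq:zpart}
\end{equation}

Decompose $\varphi_i^0$ orthogonally as
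$\mu_{1,i}\be_i^T\z+\mu_{2,i}\varrho/\sqrt d+\varphi_i^\perp$. The
$\varphi_i^\perp$ are orthogonal to $\cH$ and to all linear functions. By the
bounds on the powers of $\K$, their Gram matrix is $\D+o(1)$ in operator norm.

Next, $\E_\F(\E[y\varphi_i^\perp])^2=O(n^{-3/2})$. Indeed, the degree-two part
of $\E[y\varphi_i^\perp]$ is a traceless quadratic form in $\be_i$ with bounded
Frobenius norm, so it has mean square $O(n^{-2})$. For the part of
$\varphi_i^\perp$ of degree at least three, the second-moment operator over
$\be_i$ has Hilbert--Schmidt norm at most
$C(\E K_{12}^6)^{1/2}=O(n^{-3/2})$. Thus $\|\E[y\bphi^\perp]\|=\op(1)$.

The matrix with rows $\be_i^T$ differs from $\W$ by $o(1)$ in norm. Combining
these facts with \eqref{eq:spart} and \eqref{eq:zpart} proves the approximation
of $\cR$. They also give $\E\|\bphi-\bphi^0\|^2=\op(n)$, which implies the
trace-norm claim and (H1).

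\textit{Condition (H2).} Since $\E\|\bphi-\bphi^0\|^2=\op(n)$, it suffices to
treat $\bphi^0$. By compactness, all $\sigma_i$ are within $\epsilon$ in $L^2$
of functions with a common Lipschitz constant $L_\epsilon$. This replacement
changes the quantity in (H2) by $O(\epsilon n)$. After it, the Gaussian
Poincar\'e inequality bounds the variance of the quadratic form by
$CL_\epsilon^2n$. Let $n\to\infty$ and then $\epsilon\to0$.

\textit{Condition (H3).} The $L^4$ and $L^2$ norms are equivalent on
polynomials in $\s$ of degree at most $j$. So \eqref{eq:spart} handles
$\E[\w^T\bphi\mid\s]$.

Now condition on $\s$. Each $\varphi_i-\E[\varphi_i\mid\s]$ is a function of
$\be_i^T\z$ with $L^4$ norm at most $H=C(1+\|\s\|)^K$. By \eqref{eq:schur} and
Gaussian hypercontractivity, its Hermite degrees $1,\dots,7$ contribute at most
$CH\|\w\|$ to the $L^4$ norm of the weighted sum. Let $\chi_i$ be the part of
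degree at least $8$, and expand $\E(\sum_iw_i\chi_i)^4$.

Terms in which every index is repeated contribute at most $CH^4\|\w\|^4$.
Suppose an index $i$ occurs exactly once. The projection of $\be_i$ on the span
of the other vectors in that term has length $\ell=O(n^{-1/3})$. By
hypercontractivity, the conditional mean of $\chi_i$ given the other
preactivations has $L^4$ norm at most $(\sqrt3\,\ell)^8H$. By H\"older's
inequality, all such terms together contribute at most
$CH^4n^{-8/3}\|\w\|_1^4\le CH^4\|\w\|^4$. Averaging over $\s$ proves (H3).
\end{proof}

\section{Proof of Proposition~\ref{prop:risk}}
\label{app:risk}

For $\nu>0$ define
\[
J(\nu)=\min_\w\big\{\cR(\w)+\nu\|\w\|^2\big\},\qquad
\mathrm{df}(\nu)=\frac1n\tr\bS(\bS+\nu\I)^{-1}.
\]
In the notation of Lemma~\ref{lem:ridge},
\begin{equation}
\cR(\bar\w)=J-\nu J',\qquad \frac1n\tr\bP^2=\mathrm{df}+\nu\,\mathrm{df}' .
\label{eq:deriv}
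\end{equation}
For now let $\nu$ vary in a compact subset of $(0,\infty)$, and define
$t,u,\bLam$ by \eqref{eq:fix} without its last equation. The solution $t$ is
unique because $\av p$ decreases in $t$.

\paragraph{The bulk}
We use the following case of \cite[Theorem 1]{rm}. Let $\mathbf T\succeq0$ be
deterministic and bounded, and let $t\in[0,1)$ solve
$t=d^{-1}\tr\bar t\,\mathbf T(\bar t\,\mathbf T+\I)^{-1}$. Then, for
deterministic $\bm\Theta$ of bounded trace norm,
\[
\tr\bm\Theta\big[(\mathbf T^{1/2}\W\W^T\mathbf T^{1/2}+\I)^{-1}
-(\bar t\,\mathbf T+\I)^{-1}\big]=\op(1).
\]
Take $\mathbf T=\operatorname{diag}(\mu_{1,i}^2/(D_i+\nu))$ and put
$\M=\B\B^T+\D+\nu\I$. Since $d/n\to1$, we obtain
\begin{equation}
\tr\bm\Theta(\M^{-1}-\bLam^{-1})=\op(1),\qquad
\frac1d\tr\big(\I+\B^T(\D+\nu\I)^{-1}\B\big)^{-1}=\bar t+\op(1).
\label{eq:MP}
\end{equation}
With Lemma~\ref{lem:features}, this gives $\mathrm{df}(\nu)=t+u+\op(1)$.

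\paragraph{The optimal value}
By Lemma~\ref{lem:features}, we may replace $\cR$ by $\cR_0$ in $J$. Write
$y_\cH=\bh^T\s+y_\circ$, and shift $\w$ by $\Z(\Z^T\Z)^{-1}\bh$. By
Lemma~\ref{lem:V}(ii), this vector has norm $\op(1)$, and its image under
$\V^T$ is $\bh^T\s+\op(1)$. So we may also replace $y_\cH$ by $y_\circ$.
Completing the square, with $\w_1=\M^{-1}\B\bbeta$,
\[
\|\bbeta-\B^T\w\|^2+\w^T(\D+\nu\I)\w
=\bbeta^T\big(\I+\B^T(\D+\nu\I)^{-1}\B\big)^{-1}\bbeta+(\w-\w_1)^T\M(\w-\w_1).
\]

Let $\U$ be an orthonormal basis of the range of $\V$. It has boundedly many
columns and is independent of $\B$. By the rotational invariance of $\W$, we
may take $\bbeta$ uniform on a sphere and independent of $(\B,\V)$. The first
term on the right is then $b\bar t+\op(1)$ by \eqref{eq:MP}, and
$\U^T\w_1=\op(1)$.

The function $\V^T\w$ depends only on $\mathbf k=\U^T\w$. Given $\mathbf k$,
the minimum of the second term is
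\[
(\mathbf k-\U^T\w_1)^T(\U^T\M^{-1}\U)^{-1}(\mathbf k-\U^T\w_1).
\]
By \eqref{eq:MP}, $\U^T\M^{-1}\U=\U^T\bLam^{-1}\U+\op(1)$. These matrices have
eigenvalues bounded above and below, so the optimal $\mathbf k$ is bounded. We
conclude that $J=J_0+\op(1)$, where
\[
J_0(\nu)=\tau-\|y_\circ\|^2+b\bar t
+\min_\w\big\{\w^T\bLam\w+\|y_\circ-\V^T\w\|^2\big\}.
\]
The minimum is attained at $\w_*$ and equals
$y_\circ^T(I+\V^T\bLam^{-1}\V)^{-1}y_\circ$.

\paragraph{Differentiation}
The functions $J$, $J_0$, $\mathrm{df}$ and $t+u$ have first and second
derivatives that are bounded on compact subsets of $(0,\infty)$, uniformly in
$n$ and $\F$. For $t$ this follows from implicit differentiation. For $J_0$, it
holds because the first two derivatives of $\bLam^{-1}$ lie between
$\pm C\bLam^{-1}$. The approximations above therefore hold locally uniformly in
$\nu$ and may be differentiated once.

Put $A=1+\nu t'/\bar t$ and $\pi_i=Ap_i+q_i$. Differentiating \eqref{eq:fix}
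gives
\[
\Lambda_i-\nu\Lambda_i'=\pi_i\Lambda_i,\qquad
\nu\,\partial_\nu p_i=p_i(\pi_i-A),\qquad
\nu\,\partial_\nu q_i=q_i(\pi_i-1).
\]
Summing the middle identity yields $\bar t(A-1)=\av{p\pi}-At$, which is
\eqref{eq:pi}. By the envelope theorem,
\[
J_0-\nu J_0'=\tau-\|y_\circ\|^2+b\bar tA+\sum_i\pi_i\Lambda_iw_{*i}^2
+\|y_\circ-\V^T\w_*\|^2=\tau+b\bar t^2+b\bar t\av{p\pi}-N .
\]
Similarly,
\[
(t+u)+\nu(t+u)'=t+\bar t(A-1)+\av{q\pi}=t^2+\bar t\av{p\pi}+\av{q\pi}.
\]
The right side is at most $t+u$, so $t+u$ is nonincreasing in $\nu$. Hence
$\lambda/\nu+(t+u)/\phi$ decreases with slope at most $-\lambda/\nu^2$. The
last equation of \eqref{eq:fix} thus has a unique root, and the root in
Lemma~\ref{lem:ridge} is within $\op(1)$ of it. Substituting the last two
displays in \eqref{eq:deriv} and applying Lemma~\ref{lem:ridge} conditionally
on $\F$ proves \eqref{eq:risk}. \qed

\end{document}
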